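\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\tp}{^{\top}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REL}{\mathrm{REL}}
\newcommand{\supp}{\mathrm{supp}}
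\newcommand{\conv}{\mathrm{conv}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{The Limits of the 59-Trick for Source Selection\\ in Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypothesis transfer learning can be posed as choosing $k$ out of $n$ standardized sources to minimize a ridge objective, with penalty $\lambda$, on $m$ target examples. Kuzborskij, Orabona and Caputo make the cost of this choice independent of $n$ by inspecting $59$ random sources per greedy step. We ask how well any algorithm that inspects few sources can do. Our benchmark extends the one behind the number $59$: it is the optimum that survives the worst deletion of an $\alpha$ fraction of the sources. For fixed $\lambda$ and $m/k$, and $k\to\infty$, we find an explicit threshold $\rho(\lambda,m/k)>1$. A polynomial-time algorithm achieves the factor $\rho+o(1)$ after inspecting $\scO((k+m)/\alpha)$ sources. For every $\epsilon>0$ and every sufficiently small constant $\alpha$, the factor $\rho-\epsilon$ requires inspecting $2^{\Omega(m)}$ sources, even with unlimited computation, while $2^{\scO(m)}$ suffice for the factor $1+\epsilon$. For such $\alpha$, reaching $\rho-\epsilon$ is also NP-hard when the whole pool is given. In particular, $\rho$ is the exact polynomial-time approximation threshold of standardized sparse ridge regression at each ratio of sample size to sparsity.
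\end{abstract}

\section{Introduction}

A learner with few labeled examples often has many predictors that were trained on other tasks. Hypothesis transfer learning treats these \emph{sources} as black boxes and combines some of them into a predictor for the new task. When the pool is large, even running every source on the training set is expensive. One would like to choose well while looking at only a small part of it.

Kuzborskij, Orabona and Caputo~\cite{koc} formulate the choice as \emph{$k$-Source Selection}, that is, ridge regression on $m$ examples using at most $k$ of the $n$ sources. Their algorithm \texttt{GreedyTL} adds one source at a time. Its variant \texttt{GreedyTL-59} examines $59$ random candidates per step, so its cost does not depend on $n$. The justification is the \emph{59-trick}~\cite{ss}: the best of $59$ random candidates is among the top $5\%$ with probability at least $0.95$. This statement concerns a single step. It does not say how good the final subset is, or how good it could be if the inspected sources were used differently.

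The goal of this paper is to answer the second question. A source is among the top $\alpha$ fraction when it is as good as the best one left after an adversary deletes an $\alpha$ fraction of the pool. The same definition applies to subsets of size $k$, and we call the resulting benchmark $\OPT_\alpha$. We give a closed-form factor $\rho=\rho(\lambda,m/k)$ with the following properties, for standardized sources, fixed $\lambda$ and $m/k$, and large $k$.
\begin{enumerate}
\item[I.] Inspecting $\scO((k+m)/\alpha)$ random sources is enough to reach $(\rho+o(1))\OPT_\alpha$ in polynomial time, whatever the correlations between them. If $m\le k$ and $\alpha=0.05$, the $59k$ inspections of \texttt{GreedyTL-59} suffice.
\item[II.] If the constant $\alpha$ is small enough in terms of $\epsilon$, no algorithm can guarantee $(\rho-\epsilon)\OPT_\alpha$ with $2^{o(m)}$ inspections. With $2^{\scO(m)}$ inspections and unlimited time, the factor drops to $1+\epsilon$.
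\item[III.] Again for small constant $\alpha$, guaranteeing $(\rho-\epsilon)\OPT_\alpha$ is NP-hard even when all sources are inspected.
\end{enumerate}
So, as $\alpha\to0$, the best guarantee stays the same from linearly many inspections up to exponentially many. Raising the number of candidates per step beyond a constant multiple of $1/\alpha$ does not help any efficient algorithm in the worst case. All our results concern the training objective, and we make no claims about test accuracy.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:lower} the lower bounds and the construction that they share. Proofs are in the appendix.

\section{Related Work}
\label{sec:related}

Guarantees for greedy subset selection usually involve the coherence or the sparse eigenvalues of the data~\cite{dk08,dk11}. The approximation bound of~\cite{koc}, which builds on~\cite{dk08}, needs pairwise correlations below $(1+\lambda)/(6k)$. Read as a bound on absolute values, this forces $m>18k^2/(1+\lambda)^2$ whenever $n\ge 2m$, by the Welch bound~\cite{welch}. It therefore does not cover our regime, in which $m$ is proportional to $k$.

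Another line of work uses a convex relaxation, known as the $k$-support norm, Boolean, or perspective relaxation~\cite{afs,pwe,xd}. Randomized roundings of it are studied in~\cite{pwe,xd}. For data of rank $r$, Askari, d'Aspremont and El Ghaoui~\cite{ade} match its value with $k+r+2$ variables. The closest work to ours is by Yi and Li~\cite{yl}. They improve this count to $k+r-1$, and by lowering the budget of the relaxation they obtain the factor $k/(k-r+1)$ for $r\le k$, with no normalization and for every $\lambda$. They also give an algorithm based on pipage rounding~\cite{as} that allows $r>k$, and prove that exact optimization is NP-hard for each fixed $r\ge2$. Our rounding uses their sparsification step and their idea of lowering the budget. We combine these with unbiased rounding in the manner of Maurey~\cite{pisier}, and find the balance between the two that is optimal for standardized data.

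The analysis of our sampling step follows that of random sampling for linear programs~\cite{clarkson,gw}. Its tail bound adapts the argument for stable compression schemes in~\cite{bhmz}. Our exponential upper bound is related to the approximation of convex bodies by random polytopes~\cite{naszodi}.

On the negative side, Foster, Karloff and Thaler~\cite{fkt} prove strong inapproximability for unregularized sparse regression. Lin, Mirrokni and Woodruff~\cite{lmw} give conditional lower bounds on the required sparsity in terms of the condition number. Our reduction uses Khot's smoothing of Label Cover~\cite{khot} and product set systems like those of Feige~\cite{feige}. We know of no earlier matching hardness in terms of $\lambda$ and $m/k$, and of no earlier sharp lower bound on the number of sources that must be inspected.

\section{Source Selection through Probes}
\label{sec:model}

\noindent\textbf{\emph{Definitions.}}
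We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\bone_T$ for the indicator vector of $T$. Features and source hypotheses enter the objective of~\cite{koc} in the same way, so we call all $n$ of them sources. The $m$ labels are $\pm1$. As in~\cite{koc}, each source is \emph{standardized}: its predictions on the training set have mean zero and variance one. Dividing by $\sqrt m$, we get a unit label vector $\by\in\R^m$ and a matrix $\bZ$ with unit columns $\bz_1,\dots,\bz_n$. For $\lambda>0$ and $S,Q\subseteq[n]$, put
\[
F(\bw)=\|\by-\bZ\bw\|^2+\lambda\|\bw\|^2,\qquad
J(S)=\min_{\supp(\bw)\subseteq S}F(\bw),\qquad
\OPT(Q)=\min_{S\subseteq Q,\ |S|\le k}J(S).
\]
The value of $k$-Source Selection, for the untruncated linear predictor, is $\OPT=\OPT([n])$.

An algorithm knows $\by$, $n$, $k$ and $\lambda$. A \emph{probe} of the index $i$ reveals $\bz_i$, and probes may be adaptive and randomized. The algorithm returns a set $S$ of at most $k$ indices, probed or not, and pays $J(S)$. \texttt{GreedyTL-59} makes at most $59k$ probes.

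\head{The Trimmed Optimum.}
With few probes one cannot compete with $\OPT$ itself. If $k$ sources equal $\by$ and a huge number of others are orthogonal to it, the algorithm will most likely pay $1$, while $\OPT=\lambda/(\lambda+k)$. For this reason the 59-trick gives up a small part of the pool. We do the same, and define
\[
\OPT_\alpha=\max_{D\subseteq[n],\ |D|\le\alpha n}\OPT([n]\setminus D).
\]
For $k=1$ this is the $\alpha$-quantile of the values $J(\{i\})$. In that case the 59-trick says that $59$ probes give $J(S)\le\OPT_{0.05}$ with probability at least $0.95$. Note that $\OPT=\OPT_0\le\OPT_\alpha$.

\section{Sampling Algorithm for $k$-Source Selection}
\label{sec:alg}

We first define the threshold. Let
\[
\kappa=\sqrt{1+\lambda}-\sqrt\lambda,\qquad
\xi_0=\frac1{\kappa\sqrt{1+\lambda}}=1+\sqrt{\frac{\lambda}{1+\lambda}},
\]
and, for $\xi>0$,
\begin{equation}\label{eq:rho}
\rho(\lambda,\xi)=
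\begin{cases}
\dfrac{1}{1-\kappa^2\xi}&\text{if }\xi\le\xi_0,\\[3mm]
1+\dfrac{1-1/\xi}{\lambda}&\text{if }\xi>\xi_0.
\end{cases}
\end{equation}
Both expressions equal $\sqrt{1+1/\lambda}$ at $\xi_0$. So $\rho$ is continuous in $\xi$, and it increases from $1$ to $1+1/\lambda$.

Algorithm~\ref{alg:main} uses the standard convex relaxation
\begin{equation}\label{eq:rel}
\REL(Q)=\min_{\bw,\bu}\ G(\bw,\bu),\qquad
G(\bw,\bu)=\|\by-\bZ\bw\|^2+\lambda\sum_i\frac{w_i^2}{u_i}.
\end{equation}
A pair is feasible if $\bu\in[0,1]^n$, $\sum_iu_i\le k$ and $\supp(\bw)\subseteq\supp(\bu)\subseteq Q$, and we read $0/0$ as $0$. Binary $\bu$ show that $\REL(Q)\le\OPT(Q)$.

\begin{algorithm}[h]
\caption{Sample, Relax and Round}\label{alg:main}
\begin{algorithmic}[1]
\State Probe $q$ independent uniform indices, and let $Q$ be the set of these indices.
\State Solve~\eqref{eq:rel} on $Q$. If $\|\bw\|_0\le k$, return $\supp(\bw)$.
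\State Set $\tau=\min\{\kappa,\ k/(m\sqrt{1+\lambda})\}$ and $k'=k-m\tau^2$.
\State Keeping $\bZ\bw$ fixed, pass to a pair with $\sum_iu_i\le k'$ and at most $m$ fractional $u_i$ (Lemma~\ref{lem:sparse}).
\State Raise each fractional $u_i$ to $\min\{1,u_i+\tau^2\}$.
\State Round the result to a binary vector (Lemma~\ref{lem:round}) and return its support.
\end{algorithmic}
\end{algorithm}

\head{Derivation of the Algorithm.}
The 59-trick does not extend to $\OPT(Q)$ without loss, because a group of sources may be useful only together. It does extend to $\REL(Q)$. If no single new source lowers the relaxed value, then no group does, and the relaxed optimum is determined by at most $k+m$ sources. These two facts give $\REL(Q)\le\OPT_\alpha$ for a small sample. The whole loss thus comes from rounding. Lowering the budget to $k'$ costs a factor $k/k'$, but it leaves room to raise the fractional coordinates, which reduces the variance of the rounding. The parameter $\tau$ balances the two effects.

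\head{Theoretical Guarantees.}
Let $\varepsilon_k=(1+\lambda)(2+\ln k)/(\lambda^2k)$.

\begin{theorem}\label{thm:upper}
Let $\alpha,\eta\in(0,1)$ and $q\ge\frac2\alpha\left(k+m+\ln\frac1\eta\right)$. On every standardized pool, with probability at least $1-\eta$, Algorithm~\ref{alg:main} returns a set $S$ with $|S|\le k$ and
\[
J(S)\le\big(\rho(\lambda,m/k)+\varepsilon_k\big)\,\OPT_\alpha .
\]
If $\alpha=\eta=0.05$ and $k\ge\max\{m,18\}$, the same holds with $q=59k$. For fixed $\lambda$, the number of arithmetic operations is polynomial in $q$ and independent of $n$.
\end{theorem}

A simple pool helps to read this result. Let a fraction $\gamma>\alpha$ of a very large pool equal $\by$, and let the rest be orthogonal to $\by$. Then $\OPT_\alpha=\lambda/(\lambda+k)$, and a set with $X$ copies of $\by$ has value $\lambda/(\lambda+X)$. If the pool is in random order, any algorithm with $q$ probes has $\E X\le\gamma(q+k)$. So for small $\alpha$ and large $k$, a bounded factor needs $\Omega(k/\alpha)$ probes. Next take $\alpha=0.05$ and $\gamma$ slightly larger. Each step of \texttt{GreedyTL-59} is wasted with probability close to $0.95^{59}>0.048$. For fixed $m$ and $k\to\infty$ its factor therefore stays above $1.05$, whereas that of Algorithm~\ref{alg:main} tends to $1$ with the same number of probes.

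\section{Lower Bounds}
\label{sec:lower}

We now show that $\rho$ cannot be improved. Given $\lambda$ and $\xi$, write $\rho=\rho(\lambda,\xi)$ and set
\begin{equation}\label{eq:s}
s=\rho\kappa\sqrt\lambda\quad\text{if }\xi\le\xi_0,\qquad\qquad s=1/\xi\quad\text{if }\xi>\xi_0 .
\end{equation}
The first expression increases with $\xi$ and equals $1/\xi_0$ at $\xi_0$. Hence $0<s<1$ and $s\xi\le1$ in both cases.

\begin{theorem}\label{thm:probe}
Fix $\lambda,\xi,\epsilon>0$ and $0\le\alpha<1/4$. There is $c>0$ such that, for all sufficiently large $k$ and all even $m\ge\xi k$, there are arbitrarily large standardized pools with the following property. When the pool is put in uniformly random order, every algorithm with at most $2^{ck}$ probes returns, with probability at least $1-2^{-ck}$, a set with
\[
J(S)\ge\left(\frac{\rho(\lambda,\xi)}{1+2\alpha s\xi/\lambda}-\epsilon\right)\OPT_\alpha .
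\]
\end{theorem}

This bound is unconditional, and it matches Theorem~\ref{thm:upper} as $\alpha\to0$. It is also informative at the values $\lambda=1$ and $\alpha=0.05$ used in~\cite{koc}. For large even $m=k$ we have $\rho=(1+\sqrt2)/2$ and $s=1/2$. Then $59k$ probes give the factor $1.208$, and $2^{ck}$ probes cannot give $1.149$.

One may ask whether the barrier persists until a sizeable part of the pool has been read. It does not, and for $m$ proportional to $k$ the exponent in Theorem~\ref{thm:probe} has the right order.

\begin{theorem}\label{thm:exp}
Let $\alpha,\eta,\epsilon\in(0,1)$. There is an algorithm, with no bound on its running time, that makes at most
\[
k\left\lceil\frac{k}{\alpha\eta}\left(\frac{9(1+\lambda)}{\lambda\epsilon}\right)^{m}\right\rceil
\]
probes and, on every standardized pool, achieves $J(S)\le(1+\epsilon)\OPT_\alpha$ with probability at least $1-\eta$.
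\end{theorem}

An efficient algorithm cannot profit from these additional probes in the worst case.

\begin{theorem}\label{thm:np}
Fix a rational $\lambda>0$ and $\xi,\epsilon>0$. There is $\alpha>0$ such that, given a whole standardized pool with rational predictions and $m\le\xi k$, it is NP-hard to find a set with $|S|\le k$ and $J(S)\le(\rho(\lambda,\xi)-\epsilon)\OPT_\alpha$ whenever one exists.
\end{theorem}

This also settles the approximability of the ordinary problem, with no probes and no trimming.

\begin{cor}\label{cor:threshold}
Fix a rational $\lambda>0$, $\xi>0$ and $0<\epsilon\le\rho(\lambda,\xi)-1$. On standardized instances with $m\le\xi k$, $k$-Source Selection can be approximated within $\rho(\lambda,\xi)+\epsilon$ in polynomial time, and it is NP-hard to approximate within $\rho(\lambda,\xi)-\epsilon$.
\end{cor}

For rank $\xi k$ with $\xi<1$, the factor $k/(k-r+1)$ of~\cite{yl} tends to $1/(1-\xi)$. On standardized data, Corollary~\ref{cor:threshold} lowers this to $1/(1-\kappa^2\xi)$. For example, at $\lambda=1$ and $\xi=0.9$ it replaces $10$ by $1.183$. Since $\kappa\to1$ as $\lambda\to0$, the corollary also shows that their factor is asymptotically optimal among guarantees that do not depend on $\lambda$, unless P${}={}$NP.

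\head{Construction of the Hard Pools.}
Theorems~\ref{thm:probe} and~\ref{thm:np} use the same construction. Let $d$ be close to $\xi k$ and let $a=k^{-1/4}$. Let $\be_1,\dots,\be_d$ be the standard basis of $\R^d$, and put $\be_0=\boldsymbol 0$. The \emph{raw target}, and the \emph{raw source} with \emph{type} $i\in\{0,\dots,d\}$ and \emph{tag} $\bt\in\R^d$, are
\[
\by^\circ=(ak,\ s\bone),\qquad \bz^\circ=(a,\ \be_i+\bt)\qquad\text{in }\R\times\R^d .
\]
Type $0$ is allowed only if $\xi\le\xi_0$, and some nonzero type is always present. The first coordinate forces the weights to sum to about $k$, so the ridge penalty is at least about $\lambda k$. To pay no more than that, one must fit the target with $k$ sources of weight one. Their types add up to an integer vector, however, and the target has the fractional entries $s$. The tags repair this. If $k$ sources have types summing to $\bone_T$ and all carry the tag $(s\bone-\bone_T)/k$, the fit is exact. Each tag has norm $o(1)$, so tags matter only when many of them point the same way.

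To standardize, let $\beta$ be the reciprocal of the largest norm of a raw source. Replace the target by $(\beta\by^\circ,0)$, and each raw source by its two \emph{twins}
\[
\Big(\beta\bz^\circ,\ \pm\sqrt{1-\beta^2\|\bz^\circ\|^2}\Big)\in\R^{d+2}.
\]
These are unit vectors. A \emph{tagged pool} is any list of them, with repetitions allowed. For even $m\ge d+3$, embed $\R^{d+2}$ isometrically into the zero-sum subspace of $\R^m$, so that the target becomes a positive multiple of a balanced $\pm1$ vector. Rescaling the target multiplies every $J(S)$ by the same number. So a tagged pool is a standardized instance, and we may compute all ratios with the target $(\beta\by^\circ,0)$. We do so from now on.

\begin{lemma}\label{lem:sound}
Fix $\lambda$ and $\xi$, and consider tagged pools in which $k\to\infty$, $d/k\to\xi$, and the largest norm of a tag tends to $0$. Let $\bt_j$ be the tag of source $j$. There is $C_0=C_0(\lambda,\xi)$ such that, uniformly over all $\bw$ with $\|\bw\|_0\le k$,
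\[
F(\bw)\ge(\lambda\rho-o(1))\,k-C_0\|\bg\|_1,\qquad\text{where }\ \bg=\sum_jw_j\bt_j .
\]
\end{lemma}

Thus beating $\rho$ requires finding sources whose tags reinforce each other. For Theorem~\ref{thm:probe} we use exponentially many nearly orthogonal tags, so that an algorithm is unlikely to see any of them twice. For Theorem~\ref{thm:np}, reinforcing tags encode a good labeling of a Label Cover instance.

\section{Conclusions}

We studied how well $k$ standardized sources can be selected after inspecting a small part of a pool. For fixed $\lambda$ and $m/k$, large $k$ and small $\alpha$, the answer is the factor $\rho(\lambda,m/k)$. A constant number of probes per selected source attains it. Improving on it takes exponentially many probes and is NP-hard. The factor tends to $1$ as $m/k\to0$, so subsampling loses least when the training set is small compared with the number of selected sources. We have not determined the exact factor at a fixed $\alpha$ such as $0.05$, nor whether $\rho$ can be attained in the $\scO(km^2)$ time of \texttt{GreedyTL-59}.

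\appendix
\section{Proofs}

Theorem~\ref{thm:upper} rests on three lemmas. The first is essentially the sparsification of Yi and Li~\cite{yl}, stated for an arbitrary feasible pair and a real budget.

\begin{lemma}\label{lem:sparse}
Let $(\bw,\bu)$ be feasible for~\eqref{eq:rel} with $\|\bw\|_0>k$. Let $P=\sum_iw_i^2/u_i$ and $0<k'\le k$. In polynomial time one can find $c>0$ and $\bw'$, with $\supp(\bw')\subseteq\supp(\bw)$ and $\bZ\bw'=\bZ\bw$, such that the numbers $u'_i=\min\{1,|w'_i|/c\}$ satisfy
\[
\sum_iu_i'\le k',\qquad \sum_i\frac{(w_i')^2}{u_i'}\le\frac{k}{k'}P,\qquad c^2k'\le\frac{k}{k'}P,
\]
and at most $m$ of them lie in $(0,1)$.
\end{lemma}

\begin{proof}
Start with $\bw'=\bw$, and choose $c$ so that $\sum_iu_i'=k'$. This is possible because $\|\bw\|_0>k'$. The number $u'_i$ minimizes $w_i^2/u+c^2u$ over $u\in[0,1]$. Comparing with $u=k'u_i/k$ and summing over $i$ gives the second inequality. The third follows from it, since $w_i^2/u_i'\ge c^2u_i'$.

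Now keep $c$ fixed. An entry with $0<|w_i'|<c$ contributes $|w_i'|/c$ to the first sum and $c|w'_i|$ to the second. If there are more than $m$ such entries, their columns are linearly dependent. Move these entries along the dependence, in a direction in which the sum of their absolute values does not increase, until one of them reaches $0$ or $\pm c$. This preserves $\bZ\bw'$ and increases neither sum. Repeat until at most $m$ such entries remain.
\end{proof}

\begin{lemma}\label{lem:round}
From any pair $(\bw,\bu)$ that is feasible on $Q$, one can find in polynomial time a set $S\subseteq Q$ with $|S|\le k$ and $J(S)\le(\rho(\lambda,m/k)+\varepsilon_k/2)\,G(\bw,\bu)$.
\end{lemma}

\begin{proof}
If $\|\bw\|_0\le k$, take $S=\supp(\bw)$. Otherwise let $\xi=m/k$, take $\tau$ and $k'$ from Algorithm~\ref{alg:main}, and put $\Lambda=(\sqrt{1+\lambda}-\tau)^2$. We claim that
\begin{equation}\label{eq:params}
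\Lambda\ge\lambda,\qquad \frac{k'}{k}\ge\sqrt{\frac{\lambda}{1+\lambda}},\qquad \Lambda\frac{k}{k'}=\lambda\rho .
\end{equation}
The first holds because $\tau\le\kappa$, and the second because $\xi\tau^2\le\kappa/\sqrt{1+\lambda}$. For the third, if $\xi\le\xi_0$ then $\tau=\kappa$, $\Lambda=\lambda$ and $k'/k=1-\kappa^2\xi$. If $\xi>\xi_0$, then $\Lambda=(1+\lambda-1/\xi)^2/(1+\lambda)$ and $k'/k=(1+\lambda-1/\xi)/(1+\lambda)$.

Apply Lemma~\ref{lem:sparse} and discard the indices outside $\supp(\bw')$. For the others, set
\[
p_i=\min\{1,u_i'+\tau^2\},\qquad x_i=w_i'/p_i,\qquad \bv_i=x_i\bz_i .
\]
Then $\sum_ip_i\le k'+m\tau^2=k$, and $\|\bv_i\|\le c$ whenever $p_i<1$. Moreover,
\begin{equation}\label{eq:key}
u_i'\left(\frac{1+\lambda}{p_i}-1\right)\le\Lambda .
\end{equation}
Indeed, for $p_i=1$ the left side is at most $\lambda$. Otherwise it equals $1+\lambda+\tau^2-p_i-(1+\lambda)\tau^2/p_i$, which is at most $\Lambda$ by the AM--GM inequality.

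Keep $x_i$ and $\bv_i$ fixed, and regard $\bp$ as a variable in
\[
\Phi(\bp)=\Big\|\by-\sum_ip_i\bv_i\Big\|^2+\sum_ip_i(1-p_i)\Big(\|\bv_i\|^2+\frac{c^2}k\Big)+\lambda\sum_ip_ix_i^2 .
\]
For binary $\bp$ we have $J(\supp(\bp))\le\Phi(\bp)$. At the initial $\bp$, \eqref{eq:params}, \eqref{eq:key} and Lemma~\ref{lem:sparse} give
\[
\Phi(\bp)\le\|\by-\bZ\bw\|^2+\sum_i(w_i')^2\Big(\frac{1+\lambda}{p_i}-1\Big)+c^2
\le\|\by-\bZ\bw\|^2+\lambda\rho P+c^2\le\rho\,G(\bw,\bu)+c^2 .
\]

Suppose that $f\ge2$ coordinates of $\bp$ are fractional. The sum of their vectors $\bv_i$ has nonnegative squared norm, so two of them satisfy $\bv_i\tp\bv_j\ge-c^2/(f-1)$. Add $t$ to $p_i$ and subtract $t$ from $p_j$. Then $\Phi$ is a quadratic in $t$ with leading coefficient
\[
A=-2\bv_i\tp\bv_j-\frac{2c^2}{k}\le2c^2\left(\frac1{f-1}-\frac1k\right).
\]
The values of $t$ that keep both coordinates in $[0,1]$ form an interval $[-t_-,t_+]$ of length at most one. At $t=0$, the chord over this interval has height $\Phi(\bp)+At_-t_+$. So moving to the better endpoint increases $\Phi$ by at most $\max\{A,0\}/4$. The move preserves $\sum_ip_i$ and reduces $f$. All such moves together add at most
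\[
\frac{c^2}{2}\sum_{l=1}^{k}\left(\frac1l-\frac1k\right)\le\frac{c^2}2\ln k .
\]
If one fractional coordinate remains, then at most $k-1$ coordinates equal one. As $\Phi$ is concave in each single coordinate, the last one can be rounded at no cost.

The resulting set has $|S|\le k$ and $J(S)\le\rho\,G(\bw,\bu)+c^2(2+\ln k)/2$. Finally, $c^2\le kP/(k')^2\le(1+\lambda)G(\bw,\bu)/(\lambda^2k)$, by~\eqref{eq:params} and $\lambda P\le G(\bw,\bu)$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $Q$ be the set of indices in $q$ independent uniform draws. For every $p\in(0,1)$,
\[
\Prob\big(\REL(Q)>\OPT_\alpha\big)\le p^{-(k+m)}e^{-(1-p)\alpha q}.
\]
\end{lemma}

\begin{proof}
Say that $i$ \emph{improves} $A\subseteq[n]$ if $\REL(A\cup\{i\})<\REL(A)$. We first show that if $\REL(A)>\OPT_\alpha$, then more than $\alpha n$ indices improve $A$. Minimizing $G$ over $\bw$ gives
\begin{equation}\label{eq:dual}
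\psi(\bu)=\by\tp\Big(\bI+\lambda^{-1}\sum_iu_i\bz_i\bz_i\tp\Big)^{-1}\by,
\end{equation}
which is smooth, convex and nonincreasing in each $u_i$. Let $\bu$ be optimal on $A$, and put $\gamma_i=-\partial_i\psi(\bu)\ge0$. By the first-order condition, $\bu$ is optimal on $A'\supseteq A$ exactly when $\sum_i\gamma_iu_i$ equals the sum of the $k$ largest $\gamma_i$ with $i\in A'$, padded with zeros if necessary. So an index $i\notin A$ improves $A$ exactly when $\gamma_i$ exceeds the $k$th largest value on $A$. If $D$ is the set of improving indices, it follows that $\bu$ is optimal on $[n]\setminus D$. When $|D|\le\alpha n$, this gives $\REL(A)=\REL([n]\setminus D)\le\OPT_\alpha$, as claimed.

Next, every $Q$ has a subset of size at most $k+m$ with the same relaxed value. This is clear if an optimal $\bw$ is $k$-sparse. Otherwise it follows from Lemma~\ref{lem:sparse} with $k'=k$.

Now mark each draw independently with probability $p$, and let $A$ be the set of indices in the marked draws. Given the draws, $A$ contains that subset with probability at least $p^{k+m}$. Hence
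\[
p^{k+m}\,\Prob\big(\REL(Q)>\OPT_\alpha\big)\le\Prob\big(\REL(A)=\REL(Q)>\OPT_\alpha\big).
\]
The event on the right requires that $\REL(A)>\OPT_\alpha$ and that no unmarked draw improves $A$. Given the marks and the marked draws, its probability is at most $(1-\alpha)^Y$, where $Y$ is the number of unmarked draws. To finish, note that $\E(1-\alpha)^Y=(1-(1-p)\alpha)^q\le e^{-(1-p)\alpha q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With $p=1/2$, the bound of Lemma~\ref{lem:sample} is at most $\eta$. For $\alpha=0.05$, $q=59k$ and $m\le k$, take $p=2/3$. The bound is then at most $\exp(k(2\ln1.5-2.95/3))\le e^{-k/6}$, which is below $0.05$ for $k\ge18$. On the event $\REL(Q)\le\OPT_\alpha$, apply Lemma~\ref{lem:round}. By~\eqref{eq:dual}, the convex program has value at least $\lambda/(\lambda+k)$. It can therefore be solved in polynomial time to a relative accuracy that is absorbed by the remaining $\varepsilon_k/2$.
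\end{proof}

We turn to the lower bounds, beginning with the lemma that they share.

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $i(j)$ be the type of source $j$. Dropping the last coordinate gives $F(\bw)\ge\min\{1,\beta^2\}F^\circ(\bw)$, where
\[
F^\circ(\bw)=a^2\Big(k-\sum_jw_j\Big)^2+\Big\|s\bone-\sum_jw_j\be_{i(j)}-\bg\Big\|^2+\lambda\|\bw\|^2 .
\]
Since $\beta\to1$, it suffices to bound $F^\circ$. Put $\theta=\lambda\rho$ and $\mu=(s+\theta)^2/(1+\lambda)$. For $i\in[d]$, let $r_i=s-(s+\theta)/(1+\lambda)$ if type $i$ occurs in $\supp(\bw)$, and $r_i=s$ otherwise. Let $r_0=0$ and $\br=(r_1,\dots,r_d)$. Then $|r_i|\le s+\theta$ for all $i$.

Apply $a^2x^2\ge2\theta x-\theta^2/a^2$ to the first term and $\|\bx\|^2\ge2\br\tp\bx-\|\br\|^2$ to the second. Then use $\lambda w_j^2-2w_j(\theta+r_{i(j)})\ge-(\theta+r_{i(j)})^2/\lambda$ on the support. This gives
\[
F^\circ(\bw)\ge2\theta k-\theta^2\sqrt k+ds^2-\sum_{i=1}^d(s-r_i)^2-\sum_{j\in\supp(\bw)}\frac{(\theta+r_{i(j)})^2}{\lambda}-2(s+\theta)\|\bg\|_1 .
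\]
A nonzero type contributes $\mu/(1+\lambda)$ to the first sum if it occurs, and nothing otherwise. A source of nonzero type contributes $\lambda\mu/(1+\lambda)$ to the second sum. A source of type $0$ contributes $\theta^2/\lambda$. Such sources exist only if $\xi\le\xi_0$, and then $s+\theta=\rho\sqrt{\lambda(1+\lambda)}$, so that $\theta^2/\lambda=\lambda\rho^2=\mu$. The two sums thus total at most $k\mu$, and
\[
F^\circ(\bw)\ge\big(2\theta+\xi s^2-\mu-o(1)\big)k-2(s+\theta)\|\bg\|_1 .
\]
If $\xi\le\xi_0$, then $2\theta+\xi s^2-\mu=2\lambda\rho-\lambda\rho^2(1-\kappa^2\xi)=\lambda\rho$. If $\xi>\xi_0$, then $\theta=1+\lambda-s$, $\mu=1+\lambda$ and $\xi s^2=s$, so the same expression equals $1+\lambda-s=\lambda\rho$.
\end{proof}

We will also use the following observation. Given numbers in $[0,1]$, one can sign them one at a time so that every partial sum lies in $[-1,1]$. So if both twins of each of several raw sources are available, we can pick one twin of each so that their last coordinates sum to at most $1$ in absolute value.

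\begin{proof}[Proof of Theorem~\ref{thm:probe}]
\emph{The pool.} Let $d=\lfloor\xi k\rfloor-3$ and $h=\lfloor s\xi k\rfloor$. Then $h\le k$, with equality if $\xi>\xi_0$, and $h/d\to s$. For $T\subseteq[d]$ of size $h$, let $\bchi_T=s\bone-\bone_T$, so that $\|\bchi_T\|^2\le d$. Fix a small $\delta>0$. For independent uniform $T$ and $T'$, the inner product $\bchi_T\tp\bchi_{T'}=s^2d-2sh+|T\cap T'|$ has mean $d(s-h/d)^2=o(d)$. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, it deviates from its mean by more than $\delta d/2$ with probability at most $2e^{-\delta^2d/2}$. For large $k$, a union bound gives a family of $N=\lfloor e^{\delta^2d/5}\rfloor$ sets with
\begin{equation}\label{eq:orth}
|\bchi_T\tp\bchi_{T'}|\le\delta d\qquad\text{for any two of its members.}
\end{equation}

For each $T$ in the family we create a \emph{class} of $M$ sources, where $M$ is any sufficiently large multiple of $4h$. All sources of the class have the tag $\bchi_T/k$, of norm $o(1)$, and their nonzero types lie in $T$. The raw sources of nonzero type all have the same norm $1+o(1)$, while those of type $0$ have norm $o(1)$. So the two twins of a source of nonzero type coincide. If $\xi\le\xi_0$, the class has $M/(2h)$ copies of each type in $T$ and $M/4$ copies of each twin of type $0$. If $\xi>\xi_0$, it has $M/h$ copies of each type in $T$.

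\emph{The trimmed optimum.} After the deletion of at most $\alpha NM$ sources, some class $T$ has lost at most $\alpha M$. Call a type in $T$ \emph{lost} if this class has no copy of it left. We choose $k$ remaining sources of the class, starting with one copy of each type in $T$ that is not lost.

If $\xi\le\xi_0$, at most $2\alpha h$ types are lost, and at least $(1/4-\alpha)M\ge k$ copies of each twin of type $0$ remain. Complete the selection with these, balancing the last coordinate. If $\xi>\xi_0$, at most $\alpha h$ types are lost. At least $(1-2\alpha)h\ge\alpha h$ types keep half or more of their copies, hence at least two. Complete the selection with second copies of distinct types.

In both cases the $k$ tags sum to $s\bone-\bone_T$, and the vectors $\be_{i(j)}$ sum to a vector at squared distance at most $2\alpha h$ from $\bone_T$. Unit weights therefore give
\begin{equation}\label{eq:yes}
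\OPT_\alpha\le\lambda k+2\alpha\beta^2h+1=(\lambda+2\alpha s\xi+o(1))\,k .
\end{equation}

\emph{The algorithm.} Let it make at most $q$ probes. We may assume that it never repeats a probe and that it finally probes its output, for a total of at most $q+k$. Each probe returns a uniform source among those not yet seen. If the first $l\le N$ probes came from distinct classes, the next one falls in one of these classes with probability $l(M-1)/(NM-l)\le l/N$. So all probed sources come from distinct classes, except with probability at most $(q+k)^2/N$. Choose $c>0$ so that $N\ge2^{4ck}$ for large $k$. For $q\le2^{ck}$ and large $k$, this probability is at most $2^{-ck}$.

Suppose that the classes are distinct, and let $\bw$ be supported on the output. If $\|\bw\|^2>\rho k$, then $F(\bw)>\lambda\rho k$. Otherwise, \eqref{eq:orth} and $\|\bw\|_1^2\le k\|\bw\|^2$ give
\[
\|\bg\|_1^2\le d\|\bg\|^2\le\frac{d}{k^2}\big(d\|\bw\|^2+\delta d\|\bw\|_1^2\big)\le\rho d^2(\delta+1/k).
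\]
By Lemma~\ref{lem:sound}, $J(S)\ge(\lambda\rho-C_0\xi\sqrt{\rho\delta}-o(1))k$. Dividing by~\eqref{eq:yes} proves the theorem, provided that $\delta$ was chosen small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $\delta=\lambda\epsilon/(4(1+\lambda))$ and $H=(9(1+\lambda)/(\lambda\epsilon))^m\ge(1+2/\delta)^m$. Say that $A\subseteq[n]$ \emph{covers} $j$ if $(1-\delta)\bz_j\in\conv\{\pm\bz_i:i\in A\}$.

We claim that any set $A$ has at most $H$ members $j$ that are not covered by $A\setminus\{j\}$. For such $j$, separation gives a linear functional that equals $1$ at $\bz_j$ and is less than $1-\delta$ in absolute value at the other sources of $A$. It is at most $1$ in absolute value on $K=\conv\{\pm\bz_i:i\in A\}$. So these members are at pairwise distance more than $\delta$ in the norm with unit ball $K$. Comparing volumes in the span of $K$ bounds their number by $(1+2/\delta)^m$.

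Let $q_0=\lceil kH/(\alpha\eta)\rceil$. If $n\le kq_0$, probe everything. Otherwise probe $k$ disjoint random batches of size $q_0$. In both cases return the best set of at most $k$ probed sources. Only the second case needs an argument. By the claim and symmetry, a batch fails to cover a uniform index outside it with probability at most $H/(q_0+1)$, and it covers its own members. Let $D$ be the set of indices that some batch fails to cover. Then $\E|D|\le knH/q_0\le\alpha\eta n$, so $|D|\le\alpha n$ with probability at least $1-\eta$.

In that event there is a $k$-sparse $\bw$, supported outside $D$, with $F(\bw)\le\OPT_\alpha$. Assign a different batch to each $j\in\supp(\bw)$. Independently for each $j$, draw a signed source from its batch with mean $(1-\delta)\bz_j$, and give it the weight $w_j/(1-\delta)$. The drawn sources have distinct indices and unit norm. Hence their expected objective is
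\[
F(\bw)+(1+\lambda)\big((1-\delta)^{-2}-1\big)\|\bw\|^2\le F(\bw)+4\delta(1+\lambda)\|\bw\|^2\le(1+\epsilon)F(\bw),
\]
where we used $\delta\le1/4$. Some outcome is at least this good.
\end{proof}

For Theorem~\ref{thm:np} we need Label Cover. An instance is a biregular bipartite multigraph $(U,V,E)$, with label sets $\Sigma$ and $\Gamma$ and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling gives each $u\in U$ a label $\sigma_u\in\Sigma$ and each $v\in V$ a label $\gamma_v\in\Gamma$. It satisfies $e=(u,v)$ if $\pi_e(\sigma_u)=\gamma_v$.

\begin{theorem}[\cite{almss,raz}; see~\cite{feige} for regularity]\label{thm:lc}
For every $\zeta>0$ there are finite sets $\Sigma$ and $\Gamma$ for which it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\zeta$ fraction.
\end{theorem}

Following Khot~\cite{khot}, for any constant $R$ we may also assume \emph{$1/R$-smoothness}: for every $u\in U$ and $\sigma\ne\sigma'$, a uniform edge $e$ at $u$ has $\pi_e(\sigma)=\pi_e(\sigma')$ with probability at most $1/R$. To arrange this, take $U^R$ as the left vertices and $\Sigma^R$ as their labels. The right vertices are the $R$-tuples with one entry in $V$ and the others in $U$, labeled entry by entry. An edge picks a position of a left vertex and follows an original edge in that position. Its map is the original one in that position and the identity elsewhere. This preserves biregularity and satisfiability. Fixing the position and the other entries partitions the edges into copies of the original instance, so the bound $\zeta$ is preserved too. Two distinct labels can collide only if the chosen position is the only one in which they differ.

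\begin{proof}[Proof of Theorem~\ref{thm:np}]
Since $\rho$ is continuous, it suffices to treat rational $\xi$ and to produce instances with $m\le\xi k+4$ and $k$ as large as we wish. The theorem follows by applying this to a slightly smaller $\xi$. Fix a small $\delta>0$. Constants in $\scO(\cdot)$ depend only on $\lambda$ and $\xi$, and expectations over vertices and edges are uniform. Take a $\delta^2$-smooth instance from Theorem~\ref{thm:lc} with $\zeta=\delta^6$. Choose a positive rational $s'=s_1/s_2\in[s-\delta,s]$, with $s'=s$ if $\xi>\xi_0$.

\emph{The pool.} For each $v\in V$, create a block of coordinates $\Omega_v=\{v\}\times[s_2]^\Gamma\times U\times[L]$. Let $B$ be the size of a block, $d=|V|B$ and $k=d/\xi$. Here $L$ is a large constant, divisible by the numerator of $\xi$, so that $|U|$ divides $k$. For $\gamma\in\Gamma$ put
\[
T_{v,\gamma}=\{(v,\omega,u,l)\in\Omega_v:\omega_\gamma\le s_1\},\qquad
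\bchi_{v,\gamma}=s\bone_{\Omega_v}-\bone_{T_{v,\gamma}} .
\]
For $u\in U$ and $\sigma\in\Sigma$, define a tag by averaging over the edges at $u$:
\[
\bt_{u,\sigma}=\frac{|V|}{k}\ \E_{e=(u,v)\,|\,u}\ \bchi_{v,\pi_e(\sigma)} .
\]
Then $\|\bt_{u,\sigma}\|\le\xi/\sqrt B$ and $\|\bt_{u,\sigma}\|_1\le\xi$. We take $L$ so large that $1/k$, $|\beta-1|$ and the $o(1)$ term of Lemma~\ref{lem:sound} are all at most $\delta$.

Each coordinate $(v,\omega,u,l)$ defines a \emph{slot}, whose type is that coordinate and whose \emph{owner} is $u$. Each $u$ also owns $(k-s'd)/|U|$ slots of type $0$. This is a nonnegative integer, and it is zero if $\xi>\xi_0$. For each slot, with owner $u$, and each $\sigma\in\Sigma$, the pool contains both twins of the raw source with the type of the slot and the tag $\bt_{u,\sigma}$. We say that they \emph{carry} $(u,\sigma)$. Each pair is carried by at most $2(1+\xi)k/|U|$ sources, so $n\le2(1+\xi)|\Sigma|k$, and the construction has polynomial size. Set $\alpha=\delta/(2(1+\xi)|\Sigma|)$.

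\emph{Satisfiable instances.} Let $(\sigma_u),(\gamma_v)$ satisfy every edge, and let $T=\bigcup_vT_{v,\gamma_v}$. Take the slots with type in $T\cup\{0\}$, each with the label of its owner. This gives a set $W$ of $k$ raw sources, exactly $k/|U|$ for each owner. By biregularity their tags sum to
\[
|V|\ \E_{e=(u,v)}\ \bchi_{v,\gamma_v}=\sum_v\bchi_{v,\gamma_v}=s\bone-\bone_T .
\]
So the members of $W$ sum to $\by^\circ$.

Delete at most $\alpha n\le\delta k$ sources, and let $D\subseteq W$ consist of the members that lose a twin. Give the other members the weight $k/(k-|D|)$, and choose their twins to balance the last coordinate. The raw residual vanishes in the first coordinate, and in $\R^d$ it equals
\[
\frac{k}{k-|D|}\sum_{j\in D}\Big(\be_{i(j)}+\bt_j-\frac sk\bone\Big).
\]
The sum has $\ell_1$ norm at most $(1+2\xi)\delta k$. Its entries are at most $3$ in absolute value. Indeed, the nonzero types in $W$ are distinct, and on $\Omega_v$ the tags in $W$ are nonnegative multiples of $\bchi_{v,\gamma_v}$ with coefficients summing to one. So the squared norm of the sum is $\scO(\delta k)$, and
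\begin{equation}\label{eq:npyes}
\OPT_\alpha\le(\lambda+\scO(\delta))\,k .
\end{equation}

\emph{Instances of value at most $\delta^6$.} We show that every $k$-sparse $\bw$ has
\begin{equation}\label{eq:npno}
F(\bw)\ge(\lambda\rho-\scO(\delta))\,k .
\end{equation}
We may assume that $\|\bw\|^2\le\rho k$. By Lemma~\ref{lem:sound}, it suffices to prove $\|\bg\|_1=\scO(\delta k)$. Define $\bx_u\in\R^\Sigma$ by letting $x_{u,\sigma}$ be $|U|/k$ times the total weight of the sources that carry $(u,\sigma)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:moments}
\E_u\|\bx_u\|_1\le\|\bw\|_1/k\le\sqrt\rho,\qquad
\E_u\|\bx_u\|^2\le2(1+\xi)\|\bw\|^2/k\le2(1+\xi)\rho .
\end{equation}
For $\bx\in\R^\Sigma$, let $\pi_e\bx\in\R^\Gamma$ have the entries $\sum_{\sigma\in\pi_e^{-1}(\gamma)}x_\sigma$. Put $\bX_v=\E_{e=(u,v)\,|\,v}\,\pi_e\bx_u$. By biregularity, $\bg=\sum_{v,\gamma}X_{v,\gamma}\bchi_{v,\gamma}$. Within a block, the sets $T_{v,\gamma}$ are independent and have density $s'$. So the vectors $s'\bone_{\Omega_v}-\bone_{T_{v,\gamma}}$ are orthogonal, with squared norm at most $B$. They differ from $\bchi_{v,\gamma}$ by at most $\delta$ in each entry of the block. It follows that
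\begin{equation}\label{eq:g}
\|\bg\|_1\le\sum_vB\big(\|\bX_v\|+\delta\|\bX_v\|_1\big)\le d\,\big(\E_v\|\bX_v\|+\delta\sqrt\rho\big).
\end{equation}

Call $u$ \emph{heavy} if $\|\bx_u\|_1>\delta^{-2}$, and \emph{light} otherwise. Split $\bX_v=\bX_v^{\mathrm H}+\bX_v^{\mathrm L}$ into the contributions of heavy and light neighbors. By~\eqref{eq:moments}, the fraction of heavy vertices is $\scO(\delta^2)$. Smoothness gives $\E_{e\,|\,u}\|\pi_e\bx_u\|^2\le\|\bx_u\|^2+\delta^2\|\bx_u\|_1^2$. Hence
\[
\E_v\|\bX^{\mathrm H}_v\|\le\E_u\Big[\mathbb I\{u\text{ heavy}\}\big(\|\bx_u\|+\delta\|\bx_u\|_1\big)\Big]
\le\sqrt{\Prob(u\text{ heavy})\,\E_u\|\bx_u\|^2}+\delta\sqrt\rho=\scO(\delta).
\]
For the light part, give each light $u$ a random label that equals $\sigma$ with probability at least $\delta^2|x_{u,\sigma}|$. Label heavy vertices arbitrarily, and give each $v$ a label $\gamma$ that maximizes $|X^{\mathrm L}_{v,\gamma}|$. The expected fraction of satisfied edges is at least $\delta^2\,\E_v\|\bX_v^{\mathrm L}\|_\infty$. So $\E_v\|\bX^{\mathrm L}_v\|_\infty\le\delta^4$. Since $\|\bX_v^{\mathrm L}\|_1\le\delta^{-2}$, we get $\E_v\|\bX_v^{\mathrm L}\|^2\le\delta^2$. Altogether $\E_v\|\bX_v\|=\scO(\delta)$, and~\eqref{eq:g} proves~\eqref{eq:npno}.

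For small $\delta$, the bound in~\eqref{eq:npno} exceeds $\rho-\epsilon/2$ times the bound in~\eqref{eq:npyes}. An algorithm with the factor $\rho-\epsilon$ would thus distinguish the two cases of Theorem~\ref{thm:lc}.

\emph{Rational entries.} In the embedded pool, with $\by$ scaled back to unit length, each $\bz_j$ is nearly orthogonal to $\by$. The prediction vector $\sqrt m\,\bz_j$ is the reflection of the label vector $\sqrt m\,\by\in\{\pm1\}^m$ in the hyperplane with normal $\by-\bz_j$. Replace this normal by a rational zero-sum approximation. The reflection is then rational and exactly standardized. With polynomially many bits, each column moves by at most $2^{-k}$. For $k$-sparse $\bw$, this changes $\sqrt{F(\bw)}$ by at most $2^{-k}\|\bw\|_1\le2^{-k}\sqrt{kF(\bw)/\lambda}$. So the gap is preserved when $L$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
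If $\varepsilon_k\le\epsilon$, solve~\eqref{eq:rel} on $[n]$ and apply Lemma~\ref{lem:round}, using $\REL([n])\le\OPT$ and the monotonicity of $\rho$ in $\xi$. Otherwise $k$ is bounded by a constant, and we enumerate all subsets of size at most $k$. Hardness follows from Theorem~\ref{thm:np}, because $\OPT\le\OPT_\alpha$.
\end{proof}

\end{document}
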